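# Exact Lipschitz Modulus of the Optimal Value in Faithfully Convex Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Lipschitz modulus of the optimal value, restricted to solvable problems, of convex programs under tilt perturbations of the objective and continuous perturbations of the right-hand side. The data are differentiable and faithfully convex (for instance, convex and real analytic), and the constraints depend continuously on an index in a compact Hausdorff space. The norm of the decision space is arbitrary. Neither the Slater condition nor the boundedness of the optimal set is assumed. We give two conditions on the nominal problem which together are necessary and sufficient for the modulus to be finite. A finite modulus is the sum of the two partial moduli, and these are computed from the extreme optimal solutions and the extreme multipliers. With finitely many constraints, the extreme point formula holds (possibly with value $+\infty$) under the constant positive linear dependence condition, and the modulus is infinite whenever that condition fails. This extends a formula of Cánovas, Gisbert, Klatte and Parra for linear programs to all norms and to nonlinear and semi-infinite problems.

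**Keywords** Lipschitz modulus · Optimal value · Semi-infinite programming · Faithfully convex functions · Constraint qualifications

**Mathematics Subject Classification** 90C31 · 90C34 · 90C25 · 49K40

## 1 Introduction

This paper computes the Lipschitz modulus of the optimal value for a class of convex semi-infinite programs under canonical perturbations. These combine linear (tilt) perturbations of the objective with perturbations of the right-hand side (RHS) of the constraints. The value function is restricted to solvable problems, and the nominal problem may lie on the boundary of that set.

For finite linear programs, the calmness and Lipschitz moduli of the restricted value function were studied in [9,10]. In particular, [10] gives the exact Lipschitz modulus under RHS perturbations, and under canonical ones when the optimal set is bounded. The closest antecedent of our work is the paper of Cánovas, Gisbert, Klatte and Parra [6]. It encloses the modulus between two expressions in the extreme primal and dual solutions. The bounds agree when a certain orthogonal projection has norm one, and the modulus is then the sum of the tilt and RHS moduli.

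Outside linear programming, the classical sensitivity formulas apply under the Slater condition and the boundedness of the optimal set; see [4]. Explicit Lipschitz constants for linear semi-infinite programs in the interior of the solvable set appear in [8]. Continuity results without the Slater condition, for finitely many faithfully convex constraints, can be found in [2]. Mehlitz and Minchenko [11] derive sufficient conditions for Lipschitz continuity of the optimal value, also relative to its domain, from a relaxed form of the constant positive linear dependence condition (CPLD) of Qi and Wei [12]. The Lipschitz behavior of the optimal set is treated in [7] for convex semi-infinite programs and in [5] for convex quadratic ones.

We work with differentiable data which are faithfully convex in the sense of Rockafellar [14], and with a continuous family of constraints over a compact index set. This covers linear, convex quadratic and log-sum-exp data. For an arbitrary norm we obtain:

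- A characterization of the finiteness of the modulus under canonical perturbations, and its exact value when it is finite (Theorem 3).
- For finitely many constraints, the fact that CPLD is *necessary* for a finite modulus, whatever the objective. Here CPLD reduces to a rank test at a single feasible point, and under it the modulus is given by extreme points (Proposition 1 and Theorem 4).
- The exact modulus under tilt perturbations for finitely many constraints, with no constraint qualification. For infinitely many, the same formula holds under a boundedness condition (Theorem 2).

The main difficulty is that new extreme solutions and multipliers may appear under arbitrarily small perturbations, far from the nominal ones. Faithful convexity, together with a connectedness argument, allows us to detect this on the nominal optimal set. Examples show that the modulus can be infinite while both partial moduli are finite, and that the formula fails without faithful convexity.

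Section 2 fixes the setting and recalls the result of [6]. Section 3 introduces the two finiteness conditions and the tools attached to them. Tilt perturbations are treated in Section 4 and canonical ones in Section 5. Section 6 contains concluding comments.

## 2 Notation and Preliminaries

We write conv, cone, span and extr for the convex hull, the conical convex hull (which contains $0_n$), the linear hull and the set of extreme points. The prime denotes transposition. The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and distance $d$, where $d(x,\emptyset):=+\infty$. The excess of $X$ over $Y$ is $e(X,Y):=\sup_{x\in X}d(x,Y)$.

We consider the parameterized program
$$\pi:\quad \operatorname{Inf}\ f(x)+c'x\quad\text{subject to}\quad g_t(x)\le b_t,\ \ t\in T, \tag{1}$$
under the following standing assumptions.

**(A1)** $T$ is a nonempty compact Hausdorff space, and $(t,x)\mapsto g_t(x)$ is continuous on $T\times\mathbb R^n$.

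**(A2)** The functions $f,g_t:\mathbb R^n\to\mathbb R$ are differentiable and *faithfully convex*. That is, they are convex, and if one of them is affine on a nondegenerate segment, then it is affine on the line containing that segment.

The parameter is $\pi=(c,b)\in\mathbb R^n\times C(T)$, with norm $\max\{\|c\|_*,\|b\|_\infty\}$. The constant function one is denoted by $\mathbf 1$. The feasible set, optimal value and optimal set are $\mathcal F(b)$, $\vartheta(\pi)$ and $\mathcal F^{op}(\pi)$, and $T_b(x):=\{t:g_t(x)=b_t\}$. We say that $b$ satisfies the *Slater condition* if $g_t(z)<b_t$ for some $z$ and all $t$.

A solvable nominal problem $\bar\pi=(\bar c,\bar b)$ is fixed throughout. As in [6,10], $\vartheta^R$ is the restriction of $\vartheta$ to the set $\operatorname{dom}\mathcal F^{op}$ of solvable problems, and
$$\operatorname{lip}\vartheta^R(\bar\pi):=\limsup_{\substack{\pi,\tilde\pi\to\bar\pi,\ \pi\ne\tilde\pi\\ \pi,\tilde\pi\in\operatorname{dom}\mathcal F^{op}}}\frac{|\vartheta(\pi)-\vartheta(\tilde\pi)|}{\|\pi-\tilde\pi\|}.$$
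The partial moduli $\operatorname{lip}\vartheta^R_{\bar b}(\bar c)$ and $\operatorname{lip}\vartheta^R_{\bar c}(\bar b)$ are obtained by freezing $b=\bar b$ and $c=\bar c$, respectively.

For each $d$, the function $\nabla g_t(x)'d=\inf_{s>0}s^{-1}(g_t(x+sd)-g_t(x))$ is upper semicontinuous in $(t,x)$. Using $\pm d$, we see that $\nabla g_t(x)$ is jointly continuous. Compactness of $T$ then gives the following.

**(S)** If $x^r\to x$, then $g_t(x^r)\to g_t(x)$ uniformly in $t$. Moreover, given $b\in C(T)$ and indices $t^r$, there is $t\in T$ such that, along a subsequence, $(b_{t^r},g_{t^r}(x^r),\nabla g_{t^r}(x^r))\to(b_t,g_t(x),\nabla g_t(x))$.

If a finite convex function $h$ is affine on one line of direction $d$, then $h(y+sd)=h(y)+s\gamma$ for all $y$ and $s$, with a fixed $\gamma$ [13, Theorems 8.5 and 8.8]. We then say that $h$ is *affine along* $d$, and *constant along* $d$ if $\gamma=0$. In both cases $\nabla h(y+sd)=\nabla h(y)$. Under (A2), it suffices to check these properties on one segment. For $D\subset T$ we introduce the subspaces
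$$N(D):=\{d: g_t\text{ is constant along }d\text{ for all }t\in D\},\qquad L(D):=\{d\in N(D): f\text{ is affine along }d\}.$$
Put $L:=L(T)$ and $H:=L^\perp$. We exclude the trivial case $H=\{0_n\}$ and define
$$\mathcal E^{op}(\bar\pi):=\operatorname{extr}(\mathcal F^{op}(\bar\pi)\cap H).$$

A *KKT pair* of $\pi$ consists of $x\in\mathcal F(b)$ and $\lambda:T\to\mathbb R_+$, with finite support contained in $T_b(x)$, such that
$$\nabla f(x)+c+\sum_t\lambda_t\nabla g_t(x)=0_n .$$
By the saddle point property, the KKT pairs form a product $\mathcal F^{op}(\pi)\times\Lambda^{op}(\pi)$ of convex sets. A multiplier is an extreme point of $\Lambda^{op}(\pi)$ if and only if the gradients $\nabla g_t(x)$ on its support are linearly independent. Under the Slater condition, solvable problems have multipliers. This is the ordinary KKT theorem for the single constraint $\max_t(g_t(x)-b_t)\le0$, since the subdifferential of this maximum is the convex hull of the gradients of the functions attaining it [15, Theorem 2.4.18].

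For $x\in\mathcal F^{op}(c,b)$, $\lambda\in\Lambda^{op}(c,b)$ and all $\tilde c,\tilde b$, feasibility of $x$ and weak duality give
$$\vartheta(\tilde c,b)\le\vartheta(c,b)+(\tilde c-c)'x, \tag{2}$$
$$\vartheta(c,\tilde b)\ge\vartheta(c,b)-\sum_t\lambda_t(\tilde b_t-b_t). \tag{3}$$
Our formulas involve the quantities
$$\alpha:=e(\mathcal E^{op}(\bar\pi),L),\qquad \beta:=\sup\{\|\lambda\|_1:\lambda\in\operatorname{extr}\Lambda^{op}(\bar\pi)\}.$$

The following is the result that we extend. It is not used in the proofs.

**Theorem 1** [6, formula (9) and Corollaries 2 and 3] *Let $T$ be finite, $f=0$ and $g_t(x)=a_t'x$. Let $\|P\|_*$ be the operator norm, with respect to $\|\cdot\|_*$, of the orthogonal projection $P$ onto $H=\operatorname{span}\{a_t,\ t\in T\}$. Put*
$$\alpha_+:=e(\mathcal E^{op}(\bar\pi),\{0_n\}),\qquad \alpha_-:=\max\{d(0_n,\mathcal F^{op}(\bar\pi)),\ \alpha_+/\|P\|_*\}.$$
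*Then $\operatorname{lip}\vartheta^R_{\bar c}(\bar b)=\beta$, and*
$$\alpha_-\le\operatorname{lip}\vartheta^R_{\bar b}(\bar c)\le\alpha_+,\qquad \alpha_-+\beta\le\operatorname{lip}\vartheta^R(\bar\pi)\le\alpha_++\beta .$$

**Remark 1** We may always reduce to the case $L=\{0_n\}$. If $\vartheta(c,b)$ is finite, then $f(x)+c'x$ is constant along $L$, so that $c-\bar c\in H$. Restrict (1) to $H$, with $f(x)+\bar c'x$ in place of $f(x)$ and $c-\bar c$ in place of $c$. Give $H$ the norm $x\mapsto d(x,L)$. Its dual norm is the restriction of $\|\cdot\|_*$, because for $u\in H$
$$\sup\{u'x:x\in H,\ d(x,L)\le1\}=\sup\{u'x:\|x\|\le 1\}=\|u\|_*.$$
Optimal values, solvability and distances between problems with finite value are unchanged. The gradients of the objective and of the constraints lie in $H$ and are invariant under translations by $L$. Hence the multipliers and the notions defined in Section 3 are also preserved. Accordingly, **in all lemmas and proofs we assume $L=\{0_n\}$**. Definitions, theorems and examples refer to a general $L$.

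Assume then that $L=\{0_n\}$. All nonempty sets $\mathcal F(b)$ have the same recession cone $R$. With $f^\infty$ the recession function of $f$, the set
$$C_+:=\{c: f^\infty(d)+c'd>0\ \text{ for all } d\in R\setminus\{0_n\}\}$$
is open and convex. If $\mathcal F(b)\neq\emptyset$, then $c\in C_+$ if and only if $\mathcal F^{op}(c,b)$ is nonempty and bounded. In that case the sublevel sets of the objective on $\mathcal F(b)$ are compact [13, Theorems 8.7 and 27.1].

If $\vartheta(c,b)$ is finite, then $f^\infty(d)+c'd\ge0$ on $R$. Consequently,
$$c+\theta(c^0-c)\in C_+\quad\text{for all } c^0\in C_+,\ \theta\in(0,1]. \tag{4}$$
Finally, let
$$\Omega:=\{(c,b):c\in C_+,\ b\text{ satisfies the Slater condition}\},\qquad \Omega_\rho:=\{\pi\in\Omega:\|\pi-\bar\pi\|<\rho\}.$$
Each of these sets is a product of two open convex sets and consists of solvable problems.

## 3 Quasi-extreme points and asymptotic KKT sequences

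### 3.1 The primal condition

For $x\in\mathcal F(\bar b)$ and $\varepsilon>0$, let
$$T^\varepsilon(x):=\{t\in T:\bar b_t-g_t(x)<\varepsilon\},\qquad L_x:=\bigcup_{\varepsilon>0}L(T^\varepsilon(x)).$$
These subspaces grow as $\varepsilon$ decreases, so $L_x=L(T^\varepsilon(x))$ for small $\varepsilon$.

**Definition 1** A point $x\in\mathcal F^{op}(\bar\pi)\cap H$ is *quasi-extreme* if $L_x=L$. We denote the set of these points by $\mathcal Q(\bar\pi)$ and put $\hat\alpha:=e(\mathcal Q(\bar\pi),L)$.

For linear data, the definition asks that the vectors $a_t$, $t\in T^\varepsilon(x)$, span $H$ for every $\varepsilon>0$.

**Lemma 1** *Let $x\in\mathcal F^{op}(\bar\pi)$ and $d\in L_x$. Let $x^r\in\mathcal F^{op}(\pi^r)$ with $(\pi^r,x^r)\to(\bar\pi,x)$. For large $r$, the objective of $\pi^r$ is constant along $d$, and $x^r\pm sd\in\mathcal F^{op}(\pi^r)$ for small $s>0$. In particular, $x\pm sd\in\mathcal F^{op}(\bar\pi)$ for small $s>0$.*

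**Proof** Take $\varepsilon$ with $L_x=L(T^\varepsilon(x))$. The constraints in $T^\varepsilon(x)$ are constant along $d$, and the others have slack at least $\varepsilon$ at $x$. By (S), $x^r\pm sd\in\mathcal F(b^r)$ for large $r$ and small $s$. The objective is affine along $d$ and is minimized over this segment at its midpoint. Hence it is constant along $d$. The last statement is the case of a constant sequence. □

**Lemma 2** *We have $\emptyset\ne\mathcal E^{op}(\bar\pi)\subset\mathcal Q(\bar\pi)$, and the two sets coincide if $T$ is finite. If $\hat\alpha<+\infty$, then $\hat\alpha=\alpha$.*

**Proof** On a line contained in $\mathcal F^{op}(\bar\pi)$, each $g_t$ is bounded above, hence constant, and $f$ is affine. As $L=\{0_n\}$, there is no such line, and so extreme points exist [13, Corollary 18.5.3]. They are quasi-extreme by Lemma 1.

Let $T$ be finite and suppose $x\pm d\in\mathcal F^{op}(\bar\pi)$ with $d\neq0_n$. Then $f$ is affine on this segment. Each $g_t$ with $t\in T_{\bar b}(x)$ attains its maximum over the segment at the midpoint, so it is constant there. Thus $d\in L(T_{\bar b}(x))=L_x$, and $x$ is not quasi-extreme.

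For the last statement, let $x\in\mathcal Q(\bar\pi)$, and let $\Phi$ be the face of $\mathcal F^{op}(\bar\pi)$ having $x$ in its relative interior. Given $y\in\Phi$, write $x=\theta y+(1-\theta)z$ with $z\in\Phi$ and $0<\theta<1$. By convexity,
$$\bar b_t-g_t(x)\ge\theta(\bar b_t-g_t(y))\quad\text{for all }t.$$
Hence $T^{\theta\varepsilon}(x)\subset T^\varepsilon(y)$ for all $\varepsilon$, and $L_y\subset L_x=\{0_n\}$. So $\Phi\subset\mathcal Q(\bar\pi)$. If $\hat\alpha<+\infty$, then $\Phi$ is compact and is the convex hull of its extreme points. These belong to $\mathcal E^{op}(\bar\pi)$, so $\|x\|\le\alpha$. □

**Lemma 3** *Let $x^r\in\mathcal F^{op}(\pi^r)$ with $c^r\in C_+$. If $(\pi^r,x^r)\to(\bar\pi,x)$ and $x\in\mathcal F^{op}(\bar\pi)$, then $\|x\|\le\hat\alpha$.*

**Proof** Suppose $0_n\ne d\in R\cap L_x$. By Lemma 1, $\mathcal F^{op}(\pi^r)$ contains the ray $x^r+\mathbb R_+d$ for large $r$, which contradicts $c^r\in C_+$. Therefore the convex set $\Phi:=\mathcal F^{op}(\bar\pi)\cap(x+L_x)$ is compact.

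Let $y\in\operatorname{extr}\Phi$. For small $\varepsilon$, the constraints in $T^\varepsilon(x)$ take the same values at $x$ and $y$. Thus $T^\varepsilon(x)\subset T^\varepsilon(y)$ and $L_y\subset L_x$. By Lemma 1, a nonzero $d\in L_y$ would give $y\pm sd\in\Phi$ for small $s$. So $y\in\mathcal Q(\bar\pi)$, and $x\in\Phi\subset\operatorname{conv}\mathcal Q(\bar\pi)$. □

### 3.2 The dual condition

**Definition 2** An *asymptotic KKT sequence* at $x\in\mathcal F^{op}(\bar\pi)$ consists of points $x^r\to x$ and finite, possibly empty, sets $D^r\subset T$ such that:

(a) $D^r\subset T^{\varepsilon_r}(x)$ for some $\varepsilon_r\to0$;

(b) the vectors $\nabla g_t(x^r)$, $t\in D^r$, are linearly independent;

(c) $d\big(-\nabla f(x)-\bar c,\ \operatorname{cone}\{\nabla g_t(x^r),\ t\in D^r\}\big)\to0$.

The sequence is *singular* if, in addition,

(d) $d\big(0_n,\ \operatorname{conv}\{\nabla g_t(x^r),\ t\in D^r\}\big)\to0$.

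The problem $\bar\pi$ is *regular* if no optimal solution admits a singular sequence.

Only the nominal problem enters this definition, and for linear data the points $x^r$ play no role. By (S), the Slater condition at $\bar b$ implies regularity. The next lemma adapts the usual regularization proof of the approximate KKT conditions (see [1]). It does not need $L=\{0_n\}$.

**Lemma 4** *Every $x\in\mathcal F^{op}(\bar\pi)$ admits an asymptotic KKT sequence.*

**Proof** Put $\phi(y):=f(y)+\bar c'y$. Let $x^r$ minimize the strongly convex function $\phi(y)+\|y-x\|_2^2$ over $\mathcal F(\bar b+r^{-1}\mathbf 1)$. The inequality $\phi(x^r)+\|x^r-x\|_2^2\le\phi(x)$ shows that $\{x^r\}$ is bounded. Its cluster points lie in $\mathcal F(\bar b)$, where $\phi\ge\phi(x)$, so $x^r\to x$.

The relaxed constraints satisfy the Slater condition. By the KKT conditions and Carathéodory's theorem, $-\nabla\phi(x^r)-2(x^r-x)$ is a nonnegative combination of linearly independent gradients $\nabla g_t(x^r)$, $t\in D^r$, with $g_t(x^r)=\bar b_t+r^{-1}$. Conditions (a)–(c) follow from (S). □

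**Lemma 5** *Assume that $\bar\pi$ is regular.*

(i) *The set $\operatorname{extr}\Lambda^{op}(\bar\pi)$ is nonempty, and $\beta$ is finite and attained.*

(ii) *Let $(x^r,\lambda^r)$ be KKT pairs of $\pi^r\in\Omega$, with $\pi^r\to\bar\pi$ and $x^r\to x\in\mathcal F^{op}(\bar\pi)$. Then $\limsup_r\|\lambda^r\|_1\le\beta$.*

**Proof** We use an elementary fact. If $0_n\notin\operatorname{conv}\{v_1,\dots,v_p\}$, then the polyhedron $\{\nu\in\mathbb R^p_+:\sum_i\nu_iv_i=q\}$ is compact. When it is nonempty, $\|\nu\|_1$ is therefore maximized at a vertex, that is, at a point whose support indexes linearly independent vectors.

Fix $x\in\mathcal F^{op}(\bar\pi)$ and put $q:=-\nabla f(x)-\bar c$. Let $\{(x^r,D^r)\}$ be an asymptotic KKT sequence at $x$, and let $\nu^r\in\mathbb R_+^{D^r}$ satisfy $\sum_t\nu^r_t\nabla g_t(x^r)\to q$. We claim that
$$\limsup_r\|\nu^r\|_1\le\|\lambda\|_1\quad\text{for some }\lambda\in\operatorname{extr}\Lambda^{op}(\bar\pi). \tag{5}$$

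Pass to a subsequence which realizes the upper limit and on which $D^r=\{t^r_1,\dots,t^r_p\}$, with $p\le n$ fixed. By (S) and (a), we may assume that $\nabla g_{t^r_i}(x^r)\to v_i:=\nabla g_{t_i}(x)$ with $t_i\in T_{\bar b}(x)$. Regularity gives $0_n\notin\operatorname{conv}\{v_1,\dots,v_p\}$. Hence $\{\nu^r\}$ is bounded, since otherwise division by $\|\nu^r\|_1$ would contradict this in the limit. A cluster point $\nu\in\mathbb R^p_+$ satisfies $\sum_i\nu_iv_i=q$. The elementary fact now yields an extreme multiplier of norm at least $\|\nu\|_1$, which proves (5).

Lemma 4 and (5) show that extreme multipliers exist. Take extreme multipliers $\nu^r$ with $\|\nu^r\|_1\to\beta$, and apply (5) with $x^r=x$ and $D^r=\operatorname{supp}\nu^r$. This proves (i).

In (ii), the Slater condition implies that $0_n$ is not a convex combination of gradients active at $x^r$ for $b^r$. By the elementary fact, there is an extreme multiplier $\nu^r$ of $\pi^r$ with $\|\nu^r\|_1\ge\|\lambda^r\|_1$. Then $\{(x^r,\operatorname{supp}\nu^r)\}$ is an asymptotic KKT sequence at $x$, and (5) applies. □

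### 3.3 Two continuity lemmas

**Lemma 6** (i) *Let $(x^r,\lambda^r)$ be KKT pairs of $\pi^r\to\pi$, with $x^r\to x$ and $\|\lambda^r\|_1\to s<+\infty$. Then $\pi$ has a KKT pair $(x,\lambda)$ with $\|\lambda\|_1=s$.*

(ii) *For every $\rho>0$, the following sets are intervals:*
$$I_\rho:=\{\|x\|+\|\lambda\|_1:(x,\lambda)\text{ is a KKT pair of some }\pi\in\Omega_\rho\},$$
$$I^0_\rho:=\{\|x\|:x\in\mathcal F^{op}(c,\bar b),\ c\in C_+,\ \|c-\bar c\|_*<\rho\}.$$

**Proof** (i) Apply Carathéodory's theorem to the vectors $(\nabla g_t(x^r),1)$. We may thus assume that each support has at most $n+1$ elements, without changing $\|\lambda^r\|_1$. Now pass to the limit in the weights and, by (S), in the constraints.

(ii) For $\pi\in\Omega$, let $\Gamma(\pi)$ be the set of values $\|x\|+\|\lambda\|_1$ over its KKT pairs. It is a nonempty interval, since the KKT pairs form a convex set.

Let $\pi^r\to\pi=(c,b)\in\Omega$, with KKT pairs $(x^r,\lambda^r)$. There are $z$ and $\sigma>0$ such that $z\in\mathcal F(b^r-\sigma\mathbf 1)$ for large $r$. Suppose $\{x^r\}$ is unbounded. Then a subsequence of the segments $[z,x^r]$ converges to a ray. This ray lies in $\mathcal F(b)$, and the objective of $\pi$ on it does not exceed its value at $z$. This contradicts $c\in C_+$. So $\{x^r\}$ is bounded, and (3) gives the bound
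$$\sigma\|\lambda^r\|_1\le f(z)+(c^r)'z-\vartheta(\pi^r).$$
By (i), every sequence $s^r\in\Gamma(\pi^r)$ therefore has a cluster point in $\Gamma(\pi)$.

Suppose that $I_\rho$ omits a number $s$ but contains numbers on both sides of it. Then the sets
$$\{\pi\in\Omega_\rho:\Gamma(\pi)\subset(-\infty,s)\}\quad\text{and}\quad\{\pi\in\Omega_\rho:\Gamma(\pi)\subset(s,+\infty)\}$$
are nonempty and relatively closed, and they partition the convex set $\Omega_\rho$. This is impossible.

The proof for $I^0_\rho$ is the same, with any $z\in\mathcal F(\bar b)$ and without multipliers. Limits of optimal solutions are optimal there because the feasible set is fixed. □

**Lemma 7** *Let $(c^r,b^r)\to(c,b)$ with $b^r\ge b$. If there is a bounded sequence $x^r\in\mathcal F^{op}(c^r,b^r)$, then $(c,b)$ is solvable and $\vartheta(c^r,b^r)\to\vartheta(c,b)$.*

**Proof** Every cluster point $x$ of $\{x^r\}$ belongs to $\mathcal F(b)$. For $y\in\mathcal F(b)\subset\mathcal F(b^r)$ we have $f(x^r)+(c^r)'x^r\le f(y)+(c^r)'y$. Passing to the limit shows that $x$ is optimal. Both statements follow. □

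## 4 Lipschitz modulus under tilt perturbations

We first approximate the exposed optimal solutions. By Straszewicz's theorem [13, Theorem 18.6], they are dense in $\mathcal E^{op}(\bar\pi)$. In particular they exist, so the next lemma also shows that $C_+\ne\emptyset$.

**Lemma 8** *If $\bar x$ is an exposed point of $\mathcal F^{op}(\bar\pi)$, then there are $c^r\in C_+$ and $x^r\in\mathcal F^{op}(c^r,\bar b)$ with $(c^r,x^r)\to(\bar c,\bar x)$.*

**Proof** Let $\bar x$ be the unique minimizer of $u'x$ over $\mathcal F^{op}(\bar\pi)$. The lower semicontinuous function $\psi(d):=f^\infty(d)+\bar c'd$ is nonnegative on $R$. If it vanishes at a nonzero $d\in R$, then $d$ is a recession direction of $\mathcal F^{op}(\bar\pi)$, so $u'd>0$. Hence $\psi$ has a positive lower bound on the compact set $\{d\in R:\|d\|=1,\ u'd\le0\}$. It follows that $\bar c+\eta u\in C_+$ for all $\eta$ in some interval $(0,\eta_0]$.

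Take $x_\eta\in\mathcal F^{op}(\bar c+\eta u,\bar b)$ and put $\phi(x):=f(x)+\bar c'x$. Then
$$0\le\phi(x_\eta)-\phi(\bar x)\le\eta\,u'(\bar x-x_\eta)\le\eta_0\,u'(\bar x-x_\eta).$$
So all $x_\eta$ lie in one sublevel set of the problem $(\bar c+\eta_0u,\bar b)$, which is compact. Any cluster point $x$ as $\eta\downarrow0$ is optimal for $\bar\pi$ and satisfies $u'x\le u'\bar x$. Thus $x=\bar x$. □

**Theorem 2** *Assume* (A1)–(A2) *and let $\bar\pi\in\operatorname{dom}\mathcal F^{op}$. Then*
$$\operatorname{lip}\vartheta^R_{\bar b}(\bar c)\ge e(\mathcal E^{op}(\bar\pi),L).$$
*Equality holds if $T$ is finite or $\mathcal Q(\bar\pi)$ is bounded.*

**Proof** Let $\bar x$, $c^r$ and $x^r$ be as in Lemma 8. Choose $u^r$ with $\|u^r\|_*=1$ and $(u^r)'x^r=\|x^r\|$. For small $\eta>0$ we have $c^r-\eta u^r\in C_+$, and (2) gives
$$\vartheta(c^r,\bar b)-\vartheta(c^r-\eta u^r,\bar b)\ge\eta\|x^r\|.$$
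So the modulus is at least $\|\bar x\|$. By the density of the exposed points, it is at least $\alpha$.

In view of Lemma 2, it remains to bound the modulus by $\hat\alpha$ when $\hat\alpha<+\infty$. Fix $M>\hat\alpha$. We claim that $I^0_\rho\subset[0,M)$ for some $\rho>0$. By Lemma 8, every $I^0_\rho$ contains numbers smaller than $M$. If the claim failed, Lemma 6(ii) would give $M\in I^0_\rho$ for every $\rho$. We would obtain $c^r\in C_+$ tending to $\bar c$, and $x^r\in\mathcal F^{op}(c^r,\bar b)$ with $\|x^r\|=M$. A cluster point of $\{x^r\}$ is optimal for $\bar\pi$ and has norm $M$, which contradicts Lemma 3.

By (2), $\vartheta(\cdot,\bar b)$ is $M$-Lipschitz on $\{c\in C_+:\|c-\bar c\|_*<\rho\}$. By (4) and Lemma 7, the estimate extends to all $c$ with $\|c-\bar c\|_*<\rho$ and finite optimal value. Now let $M\downarrow\hat\alpha$. □

In the setting of Theorem 1, the inequality $\alpha_-\le\alpha\le\alpha_+$ can be strict on both sides.

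**Example 1** Give $\mathbb R^3$ the norm $\|x\|=|x_2|+\max\{|2x_1+x_3|,|2x_1+3x_3|\}$ of [6, Example 4]. Minimize $x_1$ subject to $-x_1\le-2$, $-x_2\le-1$ and $x_2\le3$. Here $L$ is the third coordinate axis, $\|P\|_*=2$ and $\mathcal E^{op}(\bar\pi)=\{(2,1,0)',(2,3,0)'\}$. Theorem 1 places the tilt modulus in $[7/2,7]$. Theorem 2 gives its value,
$$3+\min_s\max\{|4+s|,|4+3s|\}=5.$$

## 5 Lipschitz modulus under canonical perturbations

### 5.1 The general case

Three lemmas prepare the lower estimate. The first makes a prescribed set of constraints active while enforcing the Slater condition.

**Lemma 9** *Let $\delta>0$, $y\in\mathbb R^n$ and a finite set $E\subset T$ be given. Suppose that $g_t(y)<\bar b_t+\delta$ for all $t\in T$, that $g_t(y)>\bar b_t-\delta$ for $t\in E$, and that the vectors $\nabla g_t(y)$, $t\in E$, are linearly independent. Then some $b\in C(T)$ satisfies the Slater condition together with*
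$$\|b-\bar b\|_\infty\le\delta,\qquad y\in\mathcal F(b),\qquad E\subset T_b(y).$$

**Proof** Choose $v$ with $\nabla g_t(y)'v=-1$ for $t\in E$. For small $s>0$, the point $z:=y+sv$ satisfies $g_t(z)<\bar b_t+\delta$ on $T$ and $g_t(z)<g_t(y)$ on $E$. The open set
$$U:=\{t:g_t(z)<g_t(y),\ \ g_t(y)>\bar b_t-\delta\}$$
contains $E$. By Urysohn's lemma, there is a continuous $\varphi:T\to[0,1]$ equal to $1$ on $E$ and to $0$ outside $U$. Then
$$b_t:=\varphi(t)g_t(y)+(1-\varphi(t))(\bar b_t+\delta)$$
has the required properties, with Slater point $z$. □

The second lemma approaches a quasi-extreme point and an extreme multiplier simultaneously. The idea of enlarging the support of a multiplier and tilting the objective into the resulting cone comes from the proof of [6, Theorem 5]. In the nonlinear case the point has to move as well.

**Lemma 10** *Let $x\in\mathcal Q(\bar\pi)$ and $\lambda\in\operatorname{extr}\Lambda^{op}(\bar\pi)$. There are $\pi^r\in\Omega$ with KKT pairs $(x^r,\lambda^r)$ such that $\pi^r\to\bar\pi$, $x^r\to x$ and $\|\lambda^r\|_1\to\|\lambda\|_1$.*

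**Proof** Fix $\delta>0$. Starting from $(y,E)=(x,\operatorname{supp}\lambda)$, we modify this pair while keeping the following properties:

- $\|y-x\|<\delta$ and $\max_t|g_t(y)-g_t(x)|<\delta/2$;
- $\operatorname{supp}\lambda\subset E\subset T^{\delta/2}(x)$ and $y-x\in L(\operatorname{supp}\lambda)$;
- the vectors $\nabla g_t(y)$, $t\in E$, are linearly independent.

Suppose that $L(E)$ contains some $d\ne0_n$. Since $L(T^{\delta/2}(x))=\{0_n\}$, there is $\tau\in T^{\delta/2}(x)$ such that $g_\tau$ is not constant along $d$. By faithful convexity, $g_\tau$ is not constant on any segment of $y+\mathbb Rd$. Hence $\nabla g_\tau(y+sd)'d\ne0$ for some arbitrarily small $s$. The gradients indexed by $E$ are the same at $y$ and at $y+sd$, and they are orthogonal to $d$. For such a small $s$, the pair $(y+sd,E\cup\{\tau\})$ therefore keeps all three properties, and $L(E\cup\{\tau\})\subsetneq L(E)$. After at most $n$ steps we reach $L(E)=\{0_n\}$.

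For $\eta>0$, put $\nu_t:=\lambda_t+\eta$ on $E$ and $\nu_t:=0$ elsewhere. Since $y-x\in L(\operatorname{supp}\lambda)$,
$$c:=-\nabla f(y)-\sum_{t\in E}\nu_t\nabla g_t(y)=\bar c-\eta\sum_{t\in E}\nabla g_t(y).$$
Choose $\eta$ so small that $\|c-\bar c\|_*<\delta$ and $\|\nu-\lambda\|_1<\delta$. With $b$ given by Lemma 9, $(y,\nu)$ is a KKT pair of $(c,b)$.

Let $w$ be any optimal solution of $(c,b)$. Every point of $[y,w]$ forms a KKT pair with $\nu$. On this segment $f$ is therefore affine, and $g_t=b_t$ for all $t\in E$. Thus $w-y\in L(E)=\{0_n\}$. The optimal solution is unique, so $c\in C_+$ and $(c,b)\in\Omega$. It remains to let $\delta\downarrow0$. □

**Lemma 11** *Let $\operatorname{lip}\vartheta^R(\bar\pi)<\kappa<+\infty$. There is $\rho>0$ with the following property. If $\|(c,b)-\bar\pi\|<\rho$, $b$ satisfies the Slater condition and $(x,\lambda)$ is a KKT pair of $(c,b)$, then $\|\lambda\|_1\le\kappa$. If also $c\in C_+$, then $\|x\|+\|\lambda\|_1\le\kappa$.*

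**Proof** Take $\rho$ such that $\vartheta$ is $\kappa$-Lipschitz on $\Omega_\rho$. Suppose first that $c\in C_+$, and choose $u$ with $\|u\|_*=1$ and $u'x=\|x\|$. For small $\eta>0$, the problems $(c,b-\eta\mathbf 1)$ and $(c-\eta u,b)$ belong to $\Omega_\rho$ and are at distance $\eta$. By (2) and (3),
$$\kappa\eta\ge\vartheta(c,b-\eta\mathbf 1)-\vartheta(c-\eta u,b)\ge\eta(\|\lambda\|_1+\|x\|).$$

For a general $c$, fix $c^0\in C_+$ and put $c^\theta:=c+\theta(c^0-c)$. By (4), the problems $(c^\theta,b)$ and $(c^\theta,b-\eta\mathbf 1)$ belong to $\Omega_\rho$ for small $\theta,\eta>0$. Concavity of $\vartheta$ in $c$, together with (2) and (3), gives
$$\begin{aligned}\kappa\eta&\ge\vartheta(c^\theta,b-\eta\mathbf 1)-\vartheta(c^\theta,b)\\&\ge(1-\theta)\big(\vartheta(c,b)+\eta\|\lambda\|_1\big)+\theta\,\vartheta(c^0,b-\eta\mathbf 1)-\vartheta(c,b)-\theta(c^0-c)'x .\end{aligned}$$
Letting $\theta\downarrow0$, we obtain $\kappa\ge\|\lambda\|_1$. □

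We can now state the main result.

**Theorem 3** *Assume* (A1)–(A2) *and let $\bar\pi\in\operatorname{dom}\mathcal F^{op}$. Then $\operatorname{lip}\vartheta^R(\bar\pi)$ is finite if and only if $\bar\pi$ is regular and $\mathcal Q(\bar\pi)$ is bounded. In that case*
$$\operatorname{lip}\vartheta^R(\bar\pi)=e(\mathcal E^{op}(\bar\pi),L)+\max_{\lambda\in\operatorname{extr}\Lambda^{op}(\bar\pi)}\|\lambda\|_1, \tag{6}$$
*and the two summands equal $\operatorname{lip}\vartheta^R_{\bar b}(\bar c)$ and $\operatorname{lip}\vartheta^R_{\bar c}(\bar b)$, respectively. Moreover, in that case every problem close enough to $\bar\pi$ with finite optimal value is solvable.*

**Proof** *Step 1: necessity of regularity.* Let $\operatorname{lip}\vartheta^R(\bar\pi)<\kappa<+\infty$, and suppose that $\{(x^r,D^r)\}$ is a singular sequence at $x\in\mathcal F^{op}(\bar\pi)$. Choose $\nu^r,\mu^r\in\mathbb R_+^{D^r}$ with $\|\mu^r\|_1=1$ and
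$$\sum_t\nu^r_t\nabla g_t(x^r)\to-\nabla f(x)-\bar c,\qquad \sum_t\mu^r_t\nabla g_t(x^r)\to0_n .$$
Put $\lambda^r:=\nu^r+(\kappa+1)\mu^r$ and
$$c^r:=-\nabla f(x^r)-\sum_t\lambda^r_t\nabla g_t(x^r),$$
so that $c^r\to\bar c$. By (S) and (a), Lemma 9 applies to $(x^r,D^r)$ with some $\delta_r\to0$. It yields $b^r\to\bar b$, satisfying the Slater condition, such that $(x^r,\lambda^r)$ is a KKT pair of $(c^r,b^r)$. Since $\|\lambda^r\|_1\ge\kappa+1$, this contradicts Lemma 11.

*Step 2: lower estimate.* Suppose the modulus is finite. By Step 1 and Lemma 5(i), there is an extreme multiplier $\lambda$ with $\|\lambda\|_1=\beta$. Lemmas 10 and 11 give $\operatorname{lip}\vartheta^R(\bar\pi)\ge\|x\|+\beta$ for every $x\in\mathcal Q(\bar\pi)$. Thus $\mathcal Q(\bar\pi)$ is bounded and $\operatorname{lip}\vartheta^R(\bar\pi)\ge\alpha+\beta$.

*Step 3: uniform bounds.* From now on, assume that $\bar\pi$ is regular and $\mathcal Q(\bar\pi)$ is bounded, so that $\hat\alpha=\alpha$ by Lemma 2. Consider KKT pairs $(x^r,\lambda^r)$ of problems $\pi^r\in\Omega$ tending to $\bar\pi$. If $\|x^r\|+\|\lambda^r\|_1$ is bounded, then by Lemma 6(i) every cluster point of $\{x^r\}$ is optimal for $\bar\pi$. Lemmas 3 and 5(ii), applied to subsequences, then give
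$$\limsup_r\|x^r\|\le\alpha,\qquad\limsup_r\|\lambda^r\|_1\le\beta. \tag{7}$$

Put $M:=\alpha+\beta+1$. By Lemmas 2, 5(i) and 10, every interval $I_\rho$ contains numbers smaller than $M$. If $M$ belonged to every $I_\rho$, we would have a sequence as above with $\|x^r\|+\|\lambda^r\|_1=M$, contrary to (7). So Lemma 6(ii) gives $I_\rho\subset[0,M)$ for some $\rho$. Hence all sequences as above are eventually bounded and satisfy (7).

Consequently, for each $\varepsilon>0$ there is $\rho>0$ such that every KKT pair of every problem in $\Omega_\rho$ satisfies
$$\|x\|\le\alpha+\varepsilon,\qquad\|\lambda\|_1\le\beta+\varepsilon .$$

*Step 4: upper estimate.* If $(c,b)$ and $(\tilde c,\tilde b)$ belong to $\Omega_\rho$, then so does $(\tilde c,b)$. Therefore (2) and (3) give
$$|\vartheta(c,b)-\vartheta(\tilde c,\tilde b)|\le(\alpha+\varepsilon)\|c-\tilde c\|_*+(\beta+\varepsilon)\|b-\tilde b\|_\infty . \tag{8}$$
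Now let $(c,b)$ have finite value, with $\|(c,b)-\bar\pi\|<\rho$, and fix $c^0\in C_+$. By (4), the problems
$$\big(c+r^{-1}(c^0-c),\ b+r^{-1}\mathbf 1\big)$$
belong to $\Omega_\rho$ for large $r$. Their solutions are bounded by Step 3. By Lemma 7, $(c,b)$ is solvable and its value is the limit of their values. Thus (8) holds for all problems with finite value at distance less than $\rho$ from $\bar\pi$. Letting $\varepsilon\downarrow0$, we get $\operatorname{lip}\vartheta^R(\bar\pi)\le\alpha+\beta$. With Steps 1 and 2, this proves the equivalence and (6).

*Step 5: partial moduli.* Theorem 2 gives $\operatorname{lip}\vartheta^R_{\bar b}(\bar c)=\alpha$, and (8) gives $\operatorname{lip}\vartheta^R_{\bar c}(\bar b)\le\beta$. For the reverse inequality, take $x\in\mathcal F^{op}(\bar\pi)$ and an extreme multiplier $\lambda$ of norm $\beta$. Lemma 9, applied to $(x,\operatorname{supp}\lambda)$, provides $b$ arbitrarily close to $\bar b$ which satisfies the Slater condition and makes $(x,\lambda)$ a KKT pair of $(\bar c,b)$. For small $\eta>0$, the problem $(\bar c,b-\eta\mathbf 1)$ is feasible, and (3) gives
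$$\vartheta(\bar c,b-\eta\mathbf 1)\ge\vartheta(\bar c,b)+\eta\beta .$$
Its value is finite, so it is solvable by Step 4. Hence $\operatorname{lip}\vartheta^R_{\bar c}(\bar b)\ge\beta$. □

**Remark 2** Theorem 3 also covers linear systems $\{a_i'x\le b_i,\ i\in I\}$ with an arbitrary index set $I$, bounded nominal coefficients $(a_i,\bar b_i)$ and bounded RHS perturbations. It suffices to extend the data continuously to the Stone–Čech compactification of the discrete space $I$, and to take this as $T$. Feasible sets and distances do not change.

### 5.2 Finitely many constraints

Let $T$ be finite and $\bar x\in\mathcal F(\bar b)$. A set $D\subset T_{\bar b}(\bar x)$ is *positively dependent* if $0_n\in\operatorname{conv}\{\nabla g_t(\bar x),\ t\in D\}$. CPLD [12] holds at $\bar x$ if the gradients of each such set remain linearly dependent at all points near $\bar x$.

A minimal positively dependent set $J$ is called a *positive circuit*. Up to a scalar factor, its gradients satisfy exactly one linear relation,
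$$\sum_{t\in J}\mu_t\nabla g_t(\bar x)=0_n,\qquad\text{with all }\mu_t>0 .$$
Indeed, a second relation could be combined with this one to remove an index. Thus these gradients span a subspace of dimension $|J|-1$, and each proper subfamily is linearly independent.

**Proposition 1** *Assume* (A2), *let $T$ be finite and let $\bar\pi\in\operatorname{dom}\mathcal F^{op}$. For any $\bar x\in\mathcal F(\bar b)$, the following are equivalent:*

(i) *$\bar\pi$ is regular;*

(ii) *CPLD holds at $\bar x$;*

(iii) *$\dim N(J)^\perp=|J|-1$ for every positive circuit $J$ at $\bar x$.*

**Proof** Let $J$ be a positive circuit at $\bar x$. We first observe, as in the theory of directions of constancy [3], that
$$\{y:g_t(y)\le\bar b_t,\ t\in J\}=\bar x+N(J). \tag{9}$$
The point $\bar x$ minimizes $\sum_{t\in J}\mu_tg_t$. So all constraints of $J$ are active throughout the convex set on the left, and (A2) gives the inclusion "$\subset$". The converse is clear.

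By (9), the constraints of $J$ are active, with the same gradients, at all feasible points. Hence the positive circuits, and condition (iii), do not depend on $\bar x$. Note also that $\nabla g_t(y)\in N(J)^\perp$ for all $y\in\mathbb R^n$ and $t\in J$.

Assume (iii). Then the gradients of each positive circuit are linearly dependent at every point, so CPLD holds at all feasible points. A singular sequence at $x$ would have a subsequence on which $D^r$ is a fixed positively dependent subset of $T_{\bar b}(x)$. This contradicts CPLD at $x$. Thus (iii) implies (i) and (ii).

Assume now that (iii) fails for $J$. Then $W:=\operatorname{span}\{\nabla g_t(\bar x),\ t\in J\}$ is a proper subspace of $N(J)^\perp$. We claim that for every $w\in N(J)^\perp$ there are points $x^r\to\bar x$ such that
$$\nabla g_t(x^r),\ t\in J,\text{ are linearly independent},\qquad d\big(w,\operatorname{cone}\{\nabla g_t(x^r),\ t\in J\}\big)\to0 . \tag{10}$$
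By density and a diagonal argument, it suffices to treat $w\notin W$. By (9), $\bar x$ minimizes $-w'y$ subject to the constraints of $J$. Lemma 4, applied to this auxiliary problem, gives an asymptotic KKT sequence $\{(x^r,D^r)\}$ with $D^r\subset J$. Suppose a proper subset of $J$ occurs infinitely often as $D^r$. Its gradients at $\bar x$ are linearly independent, so the coefficients approximating $w$ are bounded along that subsequence. In the limit we get $w\in W$, a contradiction. Thus $D^r=J$ for large $r$, and (10) holds. In particular, (ii) fails.

Finally, take $\bar x$ optimal, as we may, and suppose that $\bar\pi$ is regular. By Lemma 5(i), $q:=-\nabla f(\bar x)-\bar c$ is a nonnegative combination of active gradients. Carathéodory's theorem in $\mathbb R^n/N(J)^\perp$ gives
$$q=w+\sum_{t\in E}\lambda_t\nabla g_t(\bar x),\qquad w\in N(J)^\perp,\quad\lambda_t\ge0,\quad E\subset T_{\bar b}(\bar x),$$
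where the gradients indexed by $E$ are linearly independent modulo $N(J)^\perp$. This independence persists near $\bar x$. Take $x^r$ from (10) for this $w$. For large $r$, the gradients indexed by $J\cup E$ are linearly independent at $x^r$. The distance from $q$ to their cone tends to zero, and $\sum_{t\in J}\mu_t\nabla g_t(x^r)\to0_n$. So $\{(x^r,J\cup E)\}$ is a singular sequence, a contradiction. Hence (i) fails. □

**Theorem 4** *Assume* (A2), *let $T$ be finite and let $\bar\pi\in\operatorname{dom}\mathcal F^{op}$. If CPLD holds at one (equivalently, every) point of $\mathcal F(\bar b)$, then* (6) *holds, both sides being infinite exactly when $\mathcal E^{op}(\bar\pi)$ is unbounded. If CPLD fails, then $\operatorname{lip}\vartheta^R(\bar\pi)=+\infty$.*

**Proof** Combine Theorem 3 and Proposition 1 with Lemmas 2 and 5(i). □

**Corollary 1** *Let $f$ be differentiable and faithfully convex, and let the constraints be affine and finite in number. Then, for every norm and every solvable $\bar\pi$, the modulus $\operatorname{lip}\vartheta^R(\bar\pi)$ is finite, is given by* (6), *and is the sum of the partial moduli.*

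**Proof** CPLD holds because the constraint gradients are constant. Fix an optimal $\bar x$. By (A2), $\mathcal F^{op}(\bar\pi)$ consists of the feasible $x$ such that $x-\bar x\in L(\emptyset)$ and $(\nabla f(\bar x)+\bar c)'(x-\bar x)=0$. It is a polyhedron, so $\mathcal E^{op}(\bar\pi)$ is finite. Apply Theorems 3 and 4. □

For $f=0$, this replaces the two-sided estimates of Theorem 1 by equalities.

For convex quadratic constraints $g_t(x)=\frac12x'Q_tx+a_t'x$, condition (iii) is a matter of linear algebra. It asks that, for each positive circuit $J$, the ranges of the matrices $Q_t$, $t\in J$, lie in $\operatorname{span}\{Q_t\bar x+a_t,\ t\in J\}$.

**Example 2** For $\gamma\in\{0,1\}$, consider in $\mathbb R^2$ the problem
$$\operatorname{Inf}\ x_2\quad\text{subject to}\quad (x_1-1)^2+\gamma x_2^2\le1,\quad x_1\le0,\quad -x_2\le0 .$$
Both problems have the unique solution $0_2$, with the same gradients and multipliers, and $\alpha+\beta=1$. The first two constraints form the only positive circuit $J$, and $\dim N(J)^\perp=1+\gamma$. So the modulus is $1$ for $\gamma=0$ and $+\infty$ for $\gamma=1$.

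### 5.3 On the hypotheses

The next two examples concern linear semi-infinite programs. The first shows that finiteness of both partial moduli does not imply finiteness of the joint one.

**Example 3** Consider in $\mathbb R^2$ the problem
$$\operatorname{Inf}\ x_2\quad\text{subject to}\quad -x_1\le0,\qquad -tx_1-x_2\le0,\ \ t\in[0,1].$$
The Slater condition holds, $\mathcal F(\bar b)=\mathbb R^2_+$ and $\mathcal F^{op}(\bar\pi)=\mathbb R_+\times\{0\}$. We have $\vartheta(c,\bar b)=0$ for all $c\in\mathbb R^2_+$, and $\vartheta(\bar c,b)=-b_0$ for all $b$. The partial moduli are $0=\alpha$ and $1=\beta$. However, at each optimal point the set $T^\varepsilon(x)$ contains an interval of indices $t$. So all optimal points are quasi-extreme, and $\operatorname{lip}\vartheta^R(\bar\pi)=+\infty$.

In contrast with Proposition 1, regularity may depend on the objective when $T$ is infinite.

**Example 4** Take $f=0$ and the constraints
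$$tx_1-x_2\le t^2,\ \ t\in[0,1],\qquad x_2\le0,\qquad x_1\le0,\qquad -x_1\le0 .$$
The feasible set is $\{0_2\}$. Conditions (a), (b) and (d) force the gradients indexed by $D^r$ to be $(t_r,-1)'$ and $(0,1)'$ for large $r$, with $0<t_r\to0$. Their cone contains $(1,0)'$ and lies in the half-plane $\{u_1\ge0\}$. Hence the problem is regular for $\bar c=(1,0)'$, and its modulus is $1$. For $\bar c=(-1,0)'$ it is not regular and its modulus is $+\infty$, although $\alpha+\beta=1$ again.

Finally, faithful convexity cannot be dropped, even for a function with Lipschitz gradient.

**Example 5** Give $\mathbb R^2$ the Euclidean norm. Let
$$h(u):=\tfrac12\|u\|_2^2+\max\{u_1+u_2^2,0\}\quad\text{if }u_1\le0,$$
and $h(u):=+\infty$ otherwise. Since $h$ is closed and strongly convex, its conjugate $f:=h^*$ is a finite convex function with Lipschitz gradient. Take the single constraint $0\le b$, with $\bar b=1$, and let $\bar c=0_2$.

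For $b\ge 0$ we have $\vartheta(c,b)=-h(-c)$ and $\mathcal F^{op}(c,b)=\partial h(-c)$, which is nonempty exactly when $c_1\ge0$. Here $L=\{0_2\}$ and $\mathcal F^{op}(\bar\pi)=\mathbb R_+\times\{0\}$, so the right-hand side of (6) is $0$.

On its domain, $h$ is the maximum of two smooth functions whose gradients at the origin have norms $1$ and $0$. The first one is active on the open set $\{-u_2^2<u_1<0\}$, which has the origin in its closure. Therefore $\operatorname{lip}\vartheta^R(\bar\pi)=1$.

## 6 Conclusions

For continuous semi-infinite programs with differentiable and faithfully convex data, the Lipschitz modulus of the restricted optimal value under canonical perturbations is determined at every solvable problem and for every norm. It is infinite when the quasi-extreme optimal solutions are unbounded or a singular asymptotic KKT sequence exists. Otherwise it is given by (6) and is the sum of the partial moduli. With finitely many constraints, the absence of singular sequences is equivalent to CPLD and to a rank test on the positive circuits.

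Two questions about partial perturbations remain outside these results. For infinitely many constraints and unbounded $\mathcal Q(\bar\pi)$, Theorem 2 gives only a lower bound on the tilt modulus. The RHS modulus has been computed only when the joint modulus is finite.
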